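# Sharp Stability of the Cumulant Hessian Characterization of Normality in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standardized random vector in $\mathbb R^p$ is normal exactly when the Hessian of its cumulant generating function is the identity matrix. We determine how far from normal a law can be when this identity holds to within $\varepsilon$, in spectral norm, throughout the ball of radius $R\le\infty$. Put $L=\log(1/\varepsilon)\ge1$ and $k=1+L/\log(e+L/R^2)$. Up to universal constants, the largest possible distance from the standard normal law is $k^{-1/2}$ over half-spaces, $\min\{\sqrt p,\ p/\sqrt k\}$ in the Wasserstein metric, and $\min\{1,\ p^{1/4}k^{-1/2}+p^{3/2}k^{-1}\}$ over all convex sets. The same three orders hold for laws with standard normal moments up to degree $k$. In particular, such moments asymptotically determine the probabilities of all convex sets if and only if $k/p^{3/2}\to\infty$. As an application, for fixed $p$ and finite $R$, the test based on the supremum of the empirical Hessian error has separation rate $(\log\log n/\log n)^{1/2}$ in half-space distance, with no moment assumption on the alternatives.

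## 1 Introduction

Many tests for multivariate normality start from an identity that only the normal law satisfies and measure how strongly the data violate it; see Ebner and Henze (2020) for a review. Henze and Jiménez-Gamero (2019) and Henze and Visagie (2020) use identities for the moment generating function $M(t)=\mathbb E e^{t^\top X}$. Chan, Ling, Tang and Yam (2023) use $\Lambda=\log M$ and the identity
$$H_\Lambda(t)=\mathbf I_p ,$$
where $H_f$ is the Hessian of $f$. They evaluate an empirical version at points of a ball, select its radius $R$ by simulation, and prove consistency from the fact that an exact solution is normal.

Data can only verify the identity approximately. What acceptance means, which alternatives escape detection, and how the answers depend on $R$ and $p$ are therefore questions about approximate solutions. In this article we find the exact order of their distance from normality.

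Write $\gamma=N_p(0,\mathbf I_p)$. For $0<\varepsilon\le 1/e$ and $0<R\le\infty$, let $\mathcal P_p(\varepsilon,R)$ consist of the laws with mean zero and identity covariance such that
$$M(t)<\infty\quad\text{and}\quad\|H_\Lambda(t)-\mathbf I_p\|_2\le\varepsilon\qquad\text{for all }\|t\|<R .$$
Here $\|\cdot\|_2$ is the spectral norm. Let $d_{\mathcal H}(\mu,\mu')$ and $d_{\mathcal C}(\mu,\mu')$ be the suprema of $|\mu(C)-\mu'(C)|$ over half-spaces and over convex Borel sets, and let $W_2$ be the quadratic Wasserstein distance. Accuracy and radius turn out to matter only through
$$k(\varepsilon,R):=1+\frac{L}{\log(e+L/R^2)},\qquad L:=\log(1/\varepsilon).$$
Our main result is that, with $k=k(\varepsilon,R)$,
$$\sup_{\mu\in\mathcal P_p(\varepsilon,R)}d_{\mathcal C}(\mu,\gamma)\asymp\min\Big\{1,\ \frac{p^{1/4}}{\sqrt k}+\frac{p^{3/2}}{k}\Big\}. \tag{1}$$
We also obtain the exact orders for $d_{\mathcal H}$ and $W_2$. Throughout, $A$ and $c$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants.

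For example, a law can satisfy the identity on all of $\mathbb R^p$ to within $\exp(-p^{3/2})$ and still misstate the probability of a convex set by a fixed amount. This is impossible once $\log(1/\varepsilon)/p^{3/2}\to\infty$.

In fixed dimension, qualitative stability follows from the continuity theorem for moment generating functions (Curtiss, 1942). The closest quantitative work concerns matching moments. For $p=1$, the order $k^{-1/2}$ under $k$ normal moments goes back to Chebyshev; see Akhiezer (1965) for the Chebyshev–Markov–Stieltjes inequalities. Multivariate bounds are used in pseudorandomness and learning theory by Diakonikolas, Kane and Nelson (2010), Kane, Klivans and Meka (2013), and Gollakota, Klivans and Kothari (2023). Our upper bound for $W_2$ uses the smoothing kernel of the first of these papers. Combined with the Gaussian perimeter bound of Ball (1993), that kernel controls convex sets when $k/p^{5/2}\to\infty$. To our knowledge, neither (1) nor the threshold $p^{3/2}$ was known, even for matching moments.

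To reach (1), we replace a convex set locally by a supporting half-space and bound the half-space by functions of Beurling–Selberg type (Vaaler, 1985). The remainder is controlled by a reflection argument and a refined perimeter inequality. The proof of that inequality builds on the combination of radial and normal coordinates in Nazarov (2003).

The two terms of (1) are attained by different laws. The first comes from an oscillating perturbation along Nazarov's random polytope. The second comes from lattice Gaussians, whose flatness is familiar from Banaszczyk (1993) and Micciancio and Regev (2007), together with an empty-cap argument of the kind used by Schmidt (1975).

Section 2 contains the stability theorems and the lemmas behind them. Section 3 applies them to testing, and Section 4 concludes. All proofs are in the Appendix.

## 2 Stability of the Characterization

For an integer $k\ge2$, let $\mathcal M_p(k)$ be the class of laws whose mixed moments of total degree at most $k$ exist and equal those of $\gamma$. Write $\hat\mu$ for the characteristic function of $\mu$. The first lemma puts the two classes on a common footing, with no loss in the dimension.

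**Lemma 1.** *Let $m\ge1$ be an integer and $\rho=\sqrt m/22$. Suppose that $\mu\in\mathcal M_p(2m)$, or that $\mu\in\mathcal P_p(\varepsilon,R)$ with $9m\le k(\varepsilon,R)-1$. Then*
$$\sup_{\|\theta\|=1}\int(\theta^\top x)^{2m}d\mu\le(5m)^m,\qquad \sup_{\|\xi\|\le\rho}|\hat\mu(\xi)-\hat\gamma(\xi)|\le e^{-m}. \tag{2}$$

By a polyhedron we mean a set $C=\{h\le0\}$ with nonempty interior, where $h=\max_ih_i$ for finitely many distinct affine functions $h_i$ with unit gradients $\nu_i$. Its Gaussian perimeter is $\Gamma(C)=\int_{\partial C}\phi\,dS$, where $\phi$ is the density of $\gamma$. Ball (1993) proved that
$$\Gamma(C)\le4p^{1/4}. \tag{3}$$
The next lemma improves this for small sets, except those that become much larger when swept along one direction.

**Lemma 2.** *Let $C$ be a polyhedron, $v=\gamma(C)$ and $\ell=\log(e/v)$. There is a unit vector $\theta$ such that, with $C_\pm=C\pm[0,\infty)\theta$,*
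$$\Gamma(C)\le A\sqrt{v(\sqrt p+\ell)}+A\ell^2\min\{\gamma(C_+),\gamma(C_-)\}.$$

The third lemma shows that replacing $C$ by one of its supporting half-spaces, at scale $\sigma$, causes an error of second order in $\sigma$.

**Lemma 3.** *Let $C=\{h\le0\}$ be a polyhedron, $v=\gamma(C)$ and $0<\sigma^2\le1/2$. Let $Y\sim N_p(0,(1-\sigma^2)\mathbf I_p)$ and $Z\sim\gamma$ be independent, and let $J$ be the index with $h_J(Y)=h(Y)$. For $0<s\le\sqrt2\sigma$,*
$$\mathbb P\{h_J(Y+sZ)\le0<h(Y+sZ)\}\le v\big(e^{\sigma^2\Gamma(C)^2/v^2}-1\big)+A\sigma^2\sqrt p .$$

For the lower bounds we need to turn approximate examples into members of both classes. If $\mu$ is a finite positive measure with all exponential moments, define the entire function
$$\Psi_\mu(t):=e^{-t^\top t/2}\int e^{t^\top x}d\mu(x)-1,\qquad t\in\mathbb C^p .$$

**Lemma 4.** *There is a universal $A_0$ with the following property. Let $m\ge\max\{p,A_0\}$ be an integer, and suppose that*
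$$|\Psi_{\mu_0}(t)|\le e^{-6m+\|\operatorname{Im}t\|^2},\qquad t\in\mathbb C^p. \tag{4}$$
*Then there is $\mu\in\mathcal M_p(m)$ such that*

(a) *$|\mu(B)-\mu_0(B)|\le4e^{-3m}$ for every Borel set $B$;*

(b) *$|\Psi_\mu(t)|\le2e^{-3m+\|\operatorname{Im}t\|^2}$ on $\mathbb C^p$, and $|\Psi_\mu(t)|\le2e^{-2m}(\|t\|/\sqrt m)^{m+1}$ for $\|t\|\le\sqrt m$;*

(c) *$\mu\in\mathcal P_p(\varepsilon,R)$ whenever $m\ge A_0k(\varepsilon,R)$.*

These lemmas lead to the two main theorems.

**Theorem 1.** *Let $p\ge1$, $0<\varepsilon\le1/e$, $0<R\le\infty$ and $k=k(\varepsilon,R)$. With suprema over $\mu\in\mathcal P_p(\varepsilon,R)$,*

(a) $\sup d_{\mathcal H}(\mu,\gamma)\asymp k^{-1/2}$;

(b) $\sup W_2(\mu,\gamma)\asymp\min\{\sqrt p,\ p\,k^{-1/2}\}$;

(c) $\sup d_{\mathcal C}(\mu,\gamma)\asymp\min\{1,\ p^{1/4}k^{-1/2}+p^{3/2}k^{-1}\}$.

**Theorem 2.** *For all integers $p\ge1$ and $k\ge2$, statements (a)–(c) hold with suprema over $\mu\in\mathcal M_p(k)$.*

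Thus the three worst-case distances tend to zero exactly when $k$, $k/p^2$ and $k/p^{3/2}$, respectively, tend to infinity. Enlarging the radius beyond $\sqrt{\log(1/\varepsilon)}$ improves them by at most a constant factor. A fixed radius reduces $k$ by a factor of order $\log\log(1/\varepsilon)$ as $\varepsilon\to0$. There is no stability in total variation, because the examples for (b) put almost all their mass on a shifted lattice.

## 3 Consistency

Let $X_1,\dots,X_n$ be a random sample from a law $P$ on $\mathbb R^p$, with sample mean $\overline X_n$ and sample covariance $S_n$ (divisor $n$). Let $\Lambda^{(n)}$ be the cumulant generating function of the empirical law of the scaled residuals $S_n^{-1/2}(X_i-\overline X_n)$, and put
$$T_n:=\sqrt n\sup_{\|t\|\le R}\|H_{\Lambda^{(n)}}(t)-\mathbf I_p\|_2 .$$
This statistic is affine invariant. The level $\alpha$ test rejects if $S_n$ is singular or $T_n$ exceeds its null $(1-\alpha)$-quantile. Let $d(P)$ be the infimum of $d_{\mathcal H}(P,Q)$ over nondegenerate normal laws $Q$, and let $r_n=(\log\log n/\log n)^{1/2}$.

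Theorem 1 applies to the empirical law of the scaled residuals itself. For this reason the next result needs no condition on the tails of $P$.

**Theorem 3.** *Fix $p\ge1$, $0<R<\infty$ and $0<\alpha<1$, and let $n\to\infty$.*

(a) *The power of the test tends to one uniformly over all laws $P$ with $d(P)\ge Ar_n$.*

(b) *There are laws $P_n$ with $d(P_n)\ge cr_n$ whose samples can be coupled with standard normal samples so that the two empirical Hessians differ by $o_p(n^{-1/2})$, uniformly on $\|t\|\le R$.*

Under the coupling in (b), $T_n$ differs from its null version by $o_p(1)$. So do the dependence and marginal statistics $H_N^{(n)}$ and $D_N^{(n)}$ of Chan et al. (2023), for any fixed evaluation points in the ball.

## 4 Conclusion

In each of the three distances, the Hessian identity at accuracy $\varepsilon$ on a ball of radius $R$ gives a worst-case guarantee of the same order as $k(\varepsilon,R)$ matching moments. The guarantee is free of the dimension for half-spaces, while convex sets require $k$ to exceed $p^{3/2}$.

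The upper bounds assume the identity on the whole ball, and we do not claim them for finitely many evaluation points. We have not optimized the universal constants, so the results do not suggest numerical tuning at small sample sizes.

## 5 Appendix

We first collect some tools. Let $G,Z,Z'$ be independent with law $\gamma$. Let $B_r$ be the closed centered ball of radius $r$, and let $\phi_s$ be the density of $sG$. We use
$$\operatorname{vol}(B_r)\le(2\pi er^2/p)^{p/2},\qquad \mathbb P(\|G\|>\sqrt p+s)\le e^{-s^2/2}. \tag{5}$$
If $h$ defines a polyhedron, the coarea formula and (3) show that
$$h(sG)\text{ has a density bounded by }4p^{1/4}/s. \tag{6}$$

The *spectrum* of a function is the support of its distributional Fourier transform. Restrict $\sqrt{\phi_s}$ to frequencies in $B_{\lambda/2}$ and square the result. This gives a function $\phi_{s,\lambda}\ge0$ with integral at most one and spectrum in $B_\lambda$. By Plancherel's theorem and the Cauchy–Schwarz inequality,
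$$\|\phi_s-\phi_{s,\lambda}\|_{L^1}\le2\,\mathbb P(\|G\|>s\lambda)^{1/2}. \tag{7}$$
The same bound holds for the corresponding functions on $\mathbb R^{p-1}$.

Let $K(x)\propto(\sin(x/4)/x)^4$ be a probability density on $\mathbb R$. Its spectrum is $[-1,1]$. Let $U\sim K$ be independent of all other variables, and put $q(x)=(1+x^2)^{-1}$. Then $q*K\asymp q$ and $\mathbb P(|U|\ge|x|)\le Aq(x)$. Hence, for a large constant $A'$, the bounded functions $b^\pm=(\mathbf 1_{(-\infty,0]}\pm A'q)*K$ have spectrum in $[-1,1]$ and satisfy
$$b^-\le\mathbf 1_{(-\infty,0]}\le b^+,\qquad b^+-b^-\le Aq. \tag{8}$$

Finally, in the setting of Lemma 3, put $X=Y+\sigma Z\sim\gamma$ and $w_i(x)=\mathbb P(J=i\mid X=x)$. Given $X=x$, the vector $Y/(1-\sigma^2)$ has law $N_p(x,\sigma'^2\mathbf I_p)$, where $\sigma'=\sigma/\sqrt{1-\sigma^2}$. So $w_i=\mathbf 1_{\Omega_i}*\phi_{\sigma'}$ for a finite partition $(\Omega_i)$ of $\mathbb R^p$. Suppose that
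$$\sigma=(\sqrt p+2\sqrt{\log m})/\lambda. \tag{9}$$
Then the functions $\tilde w_i=\mathbf 1_{\Omega_i}*\phi_{\sigma',\lambda}$ have spectrum in $B_\lambda$, and (5) and (7) give
$$\tilde w_i\ge0,\qquad\sum_i\tilde w_i\le1,\qquad\sum_i|w_i-\tilde w_i|\le2/m. \tag{10}$$

### 5.1 Proofs for Section 2

**Proof of Lemma 1.** If $\mu\in\mathcal M_p(2m)$, the moment bound is immediate. Taylor's theorem gives $|\hat\mu(\xi)-\hat\gamma(\xi)|\le2\|\xi\|^{2m}/(2^mm!)\le e^{-m}$ on $B_\rho$.

In the other case we may project onto a line and assume $p=1$. Let $X\sim\mu$, and set
$$r=\min\{R/2,\sqrt m/11\},\qquad\tau=r/(2m),\qquad b=11\sqrt m,\qquad u(x)=\sinh(\tau x)/\tau .$$
Then $4\le(\tau b)^{-2}\le4(1+m/R^2)$. For $|t|\le r$ we have $|\Lambda(t)-t^2/2|\le\varepsilon t^2/2$, and hence $|M(t)-e^{t^2/2}|\le\varepsilon e^m$.

For $j\le2m$, the function $u^j$ is a linear combination of exponentials $e^{tx}$ with $|t|\le r$. The absolute values of its coefficients sum to $\tau^{-j}$. Therefore
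$$b^{-j}|\mathbb Eu(X)^j-\mathbb Eu(G)^j|\le\varepsilon\{4e(1+m/R^2)\}^m\le121^{-m}, \tag{11}$$
where the last step uses $9m\log(e+m/R^2)\le L$.

Since $|x|\le|u(x)|\le|x|e^{\tau|x|}$, the Cauchy–Schwarz inequality gives
$$\mathbb Eu(G)^{2m}\le(2m)^m\sqrt2\,e^{r^2}\le(4m)^m.$$
By (11), $\mathbb EX^{2m}\le\mathbb Eu(X)^{2m}\le(5m)^m$.

For $|\xi|\le\rho$, let $f(z)=\exp\{i\xi\operatorname{arsinh}(\tau z)/\tau\}$, so that $f(u(x))=e^{i\xi x}$. On the strip $|\operatorname{Im}z|\le b$ we have $|1+\tau^2z^2|\ge3/4$, so $|f|\le e^{2|\xi|b}\le e^m$ there. Cauchy's estimate gives $|f^{(j)}|/j!\le e^mb^{-j}$ on $\mathbb R$. Expand $f$ at zero with a remainder of order $2m$ and apply (11):
$$|\hat\mu(\xi)-\hat\gamma(\xi)|\le e^m121^{-m}(2m+2\cdot5^m)\le e^{-m}.\qquad\square$$

**Proof of Lemma 2.** Let $\gamma_C$ be $\gamma$ conditioned on $C$. Denote its mean by $x_0$, its covariance by $\Sigma$, and the eigenvalues of $\Sigma$ by $\lambda_j$. Its Kullback–Leibler divergence from $\gamma$ is $\log(1/v)$, and that of $N_p(x_0,\Sigma)$ is no larger. Thus
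$$\|x_0\|^2+\sum_j(\lambda_j-1-\log\lambda_j)\le2\log(1/v).$$
Let $E$ be spanned by $x_0$ and the eigenvectors with $\lambda_j<1/2$. It follows that $\|x_0\|^2$, $\|\Sigma\|_2$ and $\dim E$ are at most $A\ell$.

Write $\nu=\nu(z)$ for the outer normal at $z\in\partial C$, and put $a(z)=(z-x_0)^\top\nu\ge0$. Let $\partial_1$ be the part of $\partial C$ where the projection of $\nu$ onto $E$ has length at most $1/(2+2\|x_0\|)$. Let $\partial_2$ be the rest.

*The part $\partial_1$.* Here $\nu^\top\Sigma\nu\ge3/8$ and $|x_0^\top\nu|\le1/2$. For $X\sim\gamma_C$, the variable $(z-X)^\top\nu$ is nonnegative, has a log-concave density, and has mean $a(z)$. The standard deviation of such a variable is at most its mean (Karlin, Proschan and Barlow, 1961). Hence $a\ge1/2$, and so
$$1+|z^\top\nu|\le4a\quad\text{on }\partial_1. \tag{12}$$

Let $\omega(x)=\{1+(\|x\|^2-p)^2/p\}^{1/2}$. Along the segment $z+t\nu$, $0\le t\le(1+|z^\top\nu|)^{-1}$, the squared norm changes by at most 3. So $\omega$ and $\phi$ change by bounded factors. The outer prisms over different facets have disjoint interiors, which gives
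$$\int_{\partial C}\frac{\omega\,\phi}{1+|z^\top\nu|}\,dS\le A\,\mathbb E\omega(G)\le A. \tag{13}$$

The vector field $V(x)=(x-x_0)/\omega(x)$ satisfies $\operatorname{div}V-x^\top V\le5\sqrt p+3|x^\top x_0|$. By the divergence theorem,
$$\int_{\partial C}\frac{a\,\phi}{\omega}\,dS=\int_C(\operatorname{div}V-x^\top V)\,d\gamma\le Av(\sqrt p+\ell). \tag{14}$$
The Cauchy–Schwarz inequality and (12)–(14) bound $\int_{\partial_1}\phi\,dS$ by $A\sqrt{v(\sqrt p+\ell)}$.

*The part $\partial_2$.* If $E=\{0\}$, this part is empty. Otherwise let $(\theta_j)$ be an orthonormal basis of $E$. On $\partial_2$ we have $1\le(2+2\|x_0\|)\sum_j|\theta_j^\top\nu|$. So some $\theta=\theta_j$ satisfies
$$\int_{\partial_2}\phi\,dS\le A\ell^{3/2}I,\qquad I:=\int_{\partial C}|\theta^\top\nu|\,\phi\,dS .$$

Let $\varphi$ and $\Phi$ be the univariate standard normal density and distribution function. The quantity $I$ is the Gaussian integral, over the lines parallel to $\theta$ that meet $C$, of $\varphi(s_1)+\varphi(s_2)$, where $[s_1,s_2]$ is the chord of $C$. On such a line, the sections of both $C_+$ and $C_-$ have normal measure at least $\Phi(-|s_j|)$, for $j=1,2$. Considering $|s|\le\sqrt{2\ell}$ and $|s|>\sqrt{2\ell}$ separately gives $\varphi(s)\le A\sqrt\ell\,\Phi(-|s|)+v$. Since $v\le\gamma(C_\pm)$, we obtain $I\le A\sqrt\ell\min_\pm\gamma(C_\pm)$. $\square$

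**Proof of Lemma 3.** We have $h_J(Y+sZ)=h(Y)+s\zeta$, where $\zeta\sim N(0,1)$ is independent of $Y$. Since $h_J\le h$, the probability in question equals
$$\mathbb P\{h(Y)+s\zeta\le0\}-\mathbb P\{Y+sZ\in C\}.$$
By Pinsker's inequality, the laws of $Y$ and $Y+sZ$ are within $A\sigma^2\sqrt p$ of $\gamma$ in total variation. With $F(t)=\gamma(h\le t)$, the difference is therefore at most $\mathbb EF(s\zeta)-v+A\sigma^2\sqrt p$.

The set $\{(x,t):h(x)\le t\}$ is convex, so $F$ is log-concave (Prékopa, 1973). The coarea formula gives $F'(0)=\Gamma(C)$. Hence $F(t)\le v\exp\{t\Gamma(C)/v\}$ for every $t$. Taking the expectation at $t=s\zeta$ completes the proof. $\square$

**Proof of Lemma 4.** Let $c_\alpha$ be the integral, against $\mu_0-\gamma$, of the orthonormal Hermite polynomial with multi-index $\alpha$. Then $\Psi_{\mu_0}(t)=\sum_\alpha c_\alpha t^\alpha/\sqrt{\alpha!}$. For $T=(Z+iZ')/\sqrt2$, condition (4) gives
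$$\sum_\alpha4^{-|\alpha|}c_\alpha^2=\mathbb E|\Psi_{\mu_0}(T/2)|^2\le2^{p/2}e^{-12m}.$$

A polynomial $Q$ of degree at most $m$ satisfies $\|Q\|_{L^4(\gamma)}\le3^{m/2}\|Q\|_{L^2(\gamma)}$ by hypercontractivity (Janson, 1997, Chapter 5). Hölder's inequality then gives $\|Q\|_{L^2(\gamma)}\le3^m\|Q\|_{L^1(\gamma)}$. Since $p\le m$,
$$\Big|\int Q\,d(\mu_0-\gamma)\Big|\le\eta\|Q\|_{L^1(\gamma)},\qquad\eta:=e^{-3m}.$$
By the Hahn–Banach theorem, there is $\psi$ with $|\psi|\le\eta$ such that $\psi\gamma$ and $\mu_0-\gamma$ have the same moments up to degree $m$. Define
$$\mu=(1-\eta)\mu_0+\{\eta-(1-\eta)\psi\}\gamma .$$
This measure is positive, belongs to $\mathcal M_p(m)$ and satisfies (a).

We have $\Psi_\mu=(1-\eta)(\Psi_{\mu_0}-\psi*\phi)$ and $|\psi*\phi(t)|\le\eta e^{\|\operatorname{Im}t\|^2/2}$. This proves the first bound in (b). The function $\Psi_\mu$ vanishes to order $m+1$ at zero, so Schwarz's lemma on complex lines proves the second.

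Put $\beta=\min\{1,2R/\sqrt m\}\le R$. For real $\|t\|<R$, a real unit vector $\theta$ and complex $|z|\le\beta$, part (b) gives $|\Psi_\mu(t+z\theta)|\le2e^{-2m}\beta^{m+1}$. Since $\Lambda(t)=t^\top t/2+\log(1+\Psi_\mu(t))$, Cauchy's estimate yields
$$\|H_\Lambda(t)-\mathbf I_p\|_2\le8e^{-2m}\beta^{m-1}\le\exp\{-cm\log(e+m/R^2)\}.$$
For $x\ge0$ we have $\log\{e+x/\log(e+x)\}\ge\frac12\log(e+x)$. Taking $x=L/R^2$ shows that $m\log(e+m/R^2)\ge A_0L/2$ when $m\ge A_0k(\varepsilon,R)$. This proves (c). $\square$

**Proof of the upper bounds in Theorems 1 and 2.** The bounds are trivial for bounded $k$, since $d_{\mathcal C}\le1$ and $W_2\le\sqrt{2p}$. By Lemma 1 we may therefore assume (2) with $m\asymp k$. Part (a) is the case $p=1$ of part (c), applied to each projection of $\mu$. Below, $A_1$ is a sufficiently large universal constant.

*Part (b).* We may assume $m\ge A_1p$. Let $\kappa$ be the probability density proportional to the squared Fourier transform of $(1-4\|\xi\|^2/\rho^2)_+$. Its spectrum lies in $B_\rho$. By Plancherel's theorem, a vector $V\sim\kappa$ satisfies $\mathbb E\|V\|^2=2p(p+4)/\rho^2\le Ap^2/m$.

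Put $f=(\mu-\gamma)*\kappa$ and $T=26\sqrt m$. Fourier inversion, (2) and (5) give
$$\int_{B_T}\|x\|^2|f|\,dx\le T^2(e\rho T/p)^pe^{-m}\le A/m .$$
If $X$ has law $\mu$ or $\gamma$ and is independent of $G$ and $V$, then
$$\mathbb E\|X\|^{2m}=\frac{\mathbb E(G^\top X)^{2m}}{(2m-1)!!}\le\frac{(5m)^m(p+2m)^m}{(m/e)^m}\le(41m)^m .$$
It follows that
$$\mathbb E\big[\|X+V\|^2;\|X+V\|>T\big]\le4\mathbb E\big[\|X\|^2;\|X\|>T/2\big]+4\mathbb E\|V\|^2\le Ap^2/m .$$
A maximal coupling now gives $W_2^2(\mu*\kappa,\gamma*\kappa)\le2\int\|x\|^2|f|\,dx\le Ap^2/m$. Removing the two convolutions costs at most $2(\mathbb E\|V\|^2)^{1/2}$, which proves (b).

*Part (c).* We may assume $m\ge A_1p^{3/2}$. Put $\lambda=\rho/4$, define $\sigma$ by (9), and set
$$\Delta=p^{1/4}m^{-1/2}+p^{3/2}m^{-1},\qquad\delta(C)=|\mu(C)-\gamma(C)| .$$
Then $\Delta\le1/2$ and $\sigma^2\sqrt p\le A\Delta\le1/2$. The closure of a convex set can be approximated from outside by polyhedra, and its interior from inside. So it suffices to prove $\delta(C)\le A\Delta$ for polyhedra.

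*Step 1: functions with bounded spectrum.* Let $f$ be bounded and continuous, with spectrum in $B_{3\lambda}$. Put $W(x)=\prod_{j=1}^p\{\sin(x_j/m)/(x_j/m)\}^2$. Then $0\le1-W\le\|x\|^2/(3m^2)$ and $\int W=(\pi m)^p$, and $fW$ has spectrum in $B_\rho$. By Fourier inversion and (2),
$$\Big|\int f\,d(\mu-\gamma)\Big|\le\|f\|_\infty\{p/m^2+(m\rho)^pe^{-m}\}\le2\|f\|_\infty/m. \tag{15}$$
The last step uses $p\le m^{2/3}$ and $m\ge A_1$.

*Step 2: upper and lower approximations of $\mathbf 1_C$.* Choose $u_0$ with $\mathbb P(U\le u_0)=3/4$. Let $\Pi_i$ be the projection onto $\nu_i^\perp$, and define
$$N_i=\lambda^{-1}U\nu_i+\sigma\Pi_iZ',\qquad E_i=\{h_i\le u_0/\lambda\}\setminus C,\qquad g_i(x)=\mathbb P(x+N_i\in E_i).$$
If $x\notin C$, convexity prevents $x+N_i$ and $x-N_i$ from both lying in $C$. Since $N_i$ is symmetric, $\mathbb P(x+N_i\notin C)\ge1/2$. Hence $g_i\ge1/4$ on $\{h_i\le0\}\setminus C$. By (8) and $\sum_iw_i=1$,
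$$f^-:=\sum_iw_i\{b^-(\lambda h_i)-4g_i\}\ \le\ \mathbf 1_C\ \le\ f^+:=\sum_iw_i\,b^+(\lambda h_i).$$

Replace $w_i$ by $\tilde w_i$. In $g_i$, replace the density of $\sigma\Pi_iZ'$ on $\nu_i^\perp$ by its approximation from (7). This changes $f^\pm$ uniformly by at most $A/m$, and produces functions bounded by $A$ with spectrum in $B_{3\lambda}$. By (15) and (8), with $X=Y+\sigma Z$,
$$\delta(C)\le\int(f^+-f^-)\,d\gamma+\frac Am\le A\,\mathbb Eq(\lambda h_J(X))+4\,\mathbb P(X+N_J\in E_J)+\frac Am .$$
The variable $h_J(X)$ is $h(Y)$ plus independent noise. By (6), the first term is at most $Ap^{1/4}/\lambda$.

For the second term, let $X^*=Y+\sqrt2\sigma Z$. Given $Y$, the density of $X+\sigma\Pi_JZ'$ is at most $\sqrt2$ times that of $X^*$, because the two covariance matrices differ only in the direction $\nu_J$. If $X^*+\lambda^{-1}U\nu_J\in E_J$, then at least one of the following holds:
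$$h_J(X^*)\le0<h(X^*),\qquad|h(X^*)|\le|U|/\lambda,\qquad|h_J(X^*)|\le(u_0+|U|)/\lambda .$$
The last two events have probability at most $Ap^{1/4}/\lambda$, by (6) and $\mathbb E|U|<\infty$. Lemma 3 bounds the first. With $v=\gamma(C)$, we conclude that
$$\delta(C)\le A\Delta+Av\big(e^{\sigma^2\Gamma(C)^2/v^2}-1\big). \tag{16}$$

*Step 3: removing the dependence on $v$.* Put $D=\Delta/\sigma^2$ and $\ell_0=\log m$. The weighted geometric mean of the two terms of $\Delta$, with weights $3/5$ and $2/5$, gives $\Delta^4\ge p^3m^{-14/5}$. Also $\sigma^2\le Ap\ell_0/m$. Hence
$$D^3\Delta=\Delta^4/\sigma^6\ge cm^{1/5}\ell_0^{-3}\ge\ell_0^{12}. \tag{17}$$
Together with $\sigma^2\sqrt p\le A\Delta$, this shows that $\sqrt p+\ell_0\le AD$.

Suppose first that $v\ge\Delta$, so that $\log(e/v)\le\ell_0$. Take $\theta$ from Lemma 2 and put $v_*=\min_\pm\gamma(C_\pm)$. Then
$$\Gamma(C)\le A\sqrt{Dv}+A\ell_0^2v_* .$$
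If $\ell_0^2v_*\le\sqrt{Dv}$, the exponent in (16) is at most $A\Delta/v\le A$, and so $\delta(C)\le A\Delta$. Since $v_*\le1$, this case covers every polyhedron of measure at least $\max\{\Delta,\ell_0^4/D\}$.

If instead $\ell_0^2v_*>\sqrt{Dv}$, then (17) gives $v_*>\sqrt{D\Delta}/\ell_0^2\ge\ell_0^4/D$. Each of $C_+$, $C_-$ and $C+\mathbb R\theta$ is therefore either $\mathbb R^p$ or a polyhedron already covered. By convexity,
$$\mathbf 1_C=\mathbf 1_{C_+}+\mathbf 1_{C_-}-\mathbf 1_{C+\mathbb R\theta},$$
so again $\delta(C)\le A\Delta$.

Finally, if $v<\Delta$, choose $t>0$ with $\gamma(h\le t)=\Delta$. Then $\mu(C)\le\mu(h\le t)\le A\Delta$, and hence $\delta(C)\le A\Delta$. $\square$

**Proof of the lower bounds in Theorems 1 and 2.** Let $m=\lceil A_1\max\{k,p\}\rceil$, with $A_1$ sufficiently large. We construct measures $\mu_0$ satisfying (4). In each case $\mu$ denotes the law supplied by Lemma 4, which lies in the required class.

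*Lattice laws.* Put $\varrho=7\sqrt m$. By the Minkowski–Hlawka theorem (Hlawka, 1943), there is a lattice $\mathbb L^*$ with minimum distance at least $\varrho$ and covolume at most $\operatorname{vol}(B_\varrho)$. Let $\mathbb L=\{x:\xi^\top x\in2\pi\mathbb Z\text{ for all }\xi\in\mathbb L^*\}$. For a shift $y$, let $\mu_0$ give mass $\det(\mathbb L)\phi(x)$ to each $x\in\mathbb L+y$. Poisson summation gives
$$\Psi_{\mu_0}(t)=\sum_{\xi\in\mathbb L^*\setminus\{0\}}e^{-\|\xi\|^2/2+i\xi^\top(t-y)} .$$
By packing, at most $(2j+3)^p$ points of $\mathbb L^*$ lie in $B_{(j+1)\varrho}$. Using $|\xi^\top\operatorname{Im}t|\le\|\xi\|^2/4+\|\operatorname{Im}t\|^2$, we get
$$|\Psi_{\mu_0}(t)|\le e^{\|\operatorname{Im}t\|^2}\sum_{j\ge1}(2j+3)^pe^{-12j^2m}.$$
Since $p\le m$, condition (4) holds for every $y$.

For (a), carry out this construction in dimension one, with $m=\lceil A_1k\rceil$, $\mathbb L^*=\varrho\mathbb Z$ and $y=0$. Then $\mu$ has an atom of mass at least $c/\sqrt m$ at zero. Its product with $N_{p-1}(0,\mathbf I_{p-1})$ lies in the required class and proves (a).

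Return to dimension $p$, and put $r=p/(2e\varrho)$. By (5), $\operatorname{vol}(B_r)/\det(\mathbb L)\le(er\varrho/p)^p\le1/2$. If $y$ is uniform modulo $\mathbb L$, it follows that
$$\mathbb P\{\operatorname{dist}(x,\mathbb L+y)>r\}\ge1/2\quad\text{for every }x. \tag{18}$$
So for some $y$, at least half of the mass of $\gamma$ is at distance more than $r$ from $\mathbb L+y$. Since $\mu(\mathbb L+y)\ge3/4$, we get $W_2(\mu,\gamma)\ge r/2$. This proves (b).

Now let $B=\{\|x\|^2\le p+r^2\}$, and let $C$ be the convex hull of $B\cap(\mathbb L+y)$. If $x\in C$ and $\|x\|^2\ge p$, then some $z\in B\cap(\mathbb L+y)$ has $z^\top x\ge\|x\|^2$. This point satisfies $\|z-x\|^2\le\|z\|^2-\|x\|^2\le r^2$. By (18), for some $y$,
$$\gamma(B\setminus C)\ge\tfrac12\,\mathbb P(p\le\|G\|^2\le p+r^2)\ge c\min\{1,r^2/\sqrt p\}.$$
On the other hand, $\mu(B\setminus C)\le4e^{-3m}$. Both $B$ and $C$ are convex, so
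$$d_{\mathcal C}(\mu,\gamma)\ge c\min\{1,p^{3/2}/k\}.$$
This proves (c) when $k\le p^{5/2}$.

*Oscillating laws.* It remains to obtain the bound $cp^{1/4}/\sqrt k$ when $k>p^{5/2}$. Now put $\lambda=30\sqrt m$, and define $\sigma$ by (9). By increasing $A_1$, we can make $\sigma^2\sqrt p$ and $1/m$ arbitrarily small multiples of $p^{1/4}/\lambda$, and $\sigma\lambda$ arbitrarily large. In particular, $\sigma\le p^{-1/4}$.

We first recall Nazarov's construction. Take $N=\lceil e^{\sqrt p}\rceil$ independent standard normal vectors $\theta_i$. The variable $\max_i\theta_i^\top G$ is distributed as $\|G\|$ times an independent maximum of $N$ standard normal variables. The first factor is $\sqrt p+O_p(1)$. The second is within $O_p(p^{-1/4})$ of a constant of order $p^{1/4}$. So the product is $a_p+O_p(p^{1/4})$ for a constant $a_p$. Moreover, $\min_i\|\theta_i\|\ge\sqrt p/2$ with probability tending to one.

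For large $p$, some realization of $h(x)=\max_i(\theta_i^\top x-a_p)/\|\theta_i\|$ therefore satisfies $\gamma(|h|\le Ap^{-1/4})\ge3/4$. For bounded $p$, the function $h(x)=x_1$ has the same property. Subtract a constant so that $h(G)$ has median zero.

With $X=Y+\sigma Z$, let $f_V$ be the density of $V=h_J(X)=h(Y)+\sigma\zeta$. The law of $Y$ is within $A\sigma^2\sqrt p$ of $\gamma$ in total variation, so $\mathbb P(0\le V\le Ap^{-1/4})\ge c$. After subtracting a further nonnegative constant from $h$, we may assume that
$$f_V(0)\ge cp^{1/4},\qquad\gamma(C)\ge1/2\quad\text{for }C=\{h\le0\}.$$
By (6), also $|f_V'|\le Ap^{1/4}/\sigma$.

Let $\chi(x)=c_1\frac d{dx}\{K(x)\cos3x\}$, with $c_1>0$ chosen so that $|\chi|\le1$. Its spectrum lies in $\{2\le|\xi|\le4\}$. It satisfies $\int_{-\infty}^0\chi=c_1K(0)>0$ and $\int|x\chi(x)|\,dx<\infty$. Define
$$w=\sum_i\tilde w_i\,\chi(\lambda h_i),\qquad\mu_0=(1+w)\gamma .$$
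By (10), $|w|\le1$. The spectrum of $w$ lies in $\{\|\xi\|\ge\lambda\}$.

To verify (4), write $t=a+ib$, so that
$$\Psi_{\mu_0}(t)=e^{\|b\|^2/2}\int w(x)e^{ib^\top(x-a)}\phi(x-a)\,dx .$$
If $\|b\|>\lambda/2$, the trivial bound $e^{\|b\|^2/2}$ suffices. If $\|b\|\le\lambda/2$, the integral vanishes when $\phi$ is replaced by $\phi_{1,\lambda/3}$. By (5) and (7), its modulus is then at most $2e^{-\lambda^2/144}\le e^{-6m}$. Thus (4) holds.

Finally, (10), Lemma 3 and (3) give
$$\mu_0(C)-\gamma(C)\ge\mathbb E[\chi(\lambda V);V\le0]-A\sigma^2\sqrt p-2/m .$$
The expectation satisfies
$$\mathbb E[\chi(\lambda V);V\le0]=\frac1\lambda\int_{-\infty}^0\chi(x)f_V(x/\lambda)\,dx\ge\frac{p^{1/4}}\lambda\Big(c-\frac A{\sigma\lambda}\Big).$$
For large $A_1$, Lemma 4(a) yields $\mu(C)-\gamma(C)\ge cp^{1/4}/\sqrt m$. $\square$

### 5.2 Proofs for Section 3

**Proof of Theorem 3.** Let $\mathbb H$ be the real Hilbert space of square-integrable holomorphic functions on the complex ball of radius $R+1$ that are real at real points. Put $M_n(t)=n^{-1}\sum_ie^{t^\top X_i}$. Then
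$$S_n=H_{\log M_n}(0),\qquad H_{\Lambda^{(n)}}(t)=S_n^{-1/2}H_{\log M_n}(S_n^{-1/2}t)S_n^{-1/2}.$$
By Cauchy's estimates, these formulas define a Lipschitz map from a neighborhood of $e^{t^\top t/2}$ in $\mathbb H$ to the continuous matrix functions on $B_R$. For standard normal samples, $\mathbb E\|M_n-e^{t^\top t/2}\|_{\mathbb H}^2=O(1/n)$. Hence $T_n=O_p(1)$ under the null hypothesis.

(a) For large $n$, the critical value is at most $n^{1/4}$. If the test accepts, the empirical law of the scaled residuals therefore belongs to $\mathcal P_p(n^{-1/4},R)$. We have $k(n^{-1/4},R)\sim\log n/(4\log\log n)$. By Theorem 1(a) and the affine invariance of $d_{\mathcal H}$, the empirical law $\widehat P$ of the data then satisfies
$$d_{\mathcal H}\big(\widehat P,N_p(\overline X_n,S_n)\big)\le A_2r_n$$
for a universal $A_2$. Half-spaces form a Vapnik–Chervonenkis class, so $d_{\mathcal H}(\widehat P,P)=O_p(n^{-1/2})$ uniformly in $P$. This proves (a) with $A=2A_2$.

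(b) Let $P_n$ be the product law used for the lower bound in Theorem 1(a), with $m=\lceil3\log n/\log\log n\rceil$. It gives mass at least $c/\sqrt m$ to a hyperplane, so $d(P_n)\ge cr_n$.

By Lemma 4(b), its moment generating function differs from $e^{t^\top t/2}$ by at most $n^{-3/2+o(1)}$ in $\mathbb H$. By the same lemma, its exponential moments of each fixed order are bounded in $n$. Theorem 2 gives $W_2(P_n,\gamma)\to0$.

Let $(X_i,G_i)$ be independent copies of an optimal coupling of $P_n$ and $\gamma$. Then
$$n\,\mathbb E\Big\|\frac1n\sum_{i=1}^n\big(e^{t^\top X_i}-e^{t^\top G_i}\big)\Big\|_{\mathbb H}^2\le\mathbb E\big\|e^{t^\top X_1}-e^{t^\top G_1}\big\|_{\mathbb H}^2+n^{-2+o(1)} .$$
The right side tends to zero by uniform integrability. The Lipschitz property above completes the proof. $\square$
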